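\documentclass[11pt,letterpaper]{article}
\usepackage{times,fullpage,amsmath,amssymb,amsthm,xspace}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newcommand{\xhdr}[1]{\medskip\noindent{\bf #1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\F}{\mathcal{F}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\Rbud}{R_{\mathtt{bud}}}
\newcommand{\Rfree}{R_{\mathtt{free}}}
\newcommand{\err}{\mathtt{err}}
\newcommand{\Err}{\mathtt{Err}}
\newcommand{\problem}{\texttt{StructuredAdsMAB}\xspace}
\newcommand{\alg}{\texttt{PeelAndTest}\xspace}

\title{Dynamic ad allocation: the price of budgets in structured bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study pay-per-click ad allocation with unknown click probabilities, where each ad has a budget that is hidden from the algorithm until it runs out. Slivkins (2013) showed that such budgets essentially do not increase the worst-case regret when the click probabilities are unrelated to one another. We ask whether this remains true when the click probabilities are known to lie in an arbitrary class.

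It remains true for \emph{every convex class}. With $k$ ads and $T$ rounds, the minimax regret with hidden budgets equals the minimax regret without budgets on the hardest subset of ads, up to a $\mathrm{polylog}(kT)$ factor and an additive $\sqrt{T}$. For general classes it fails, and we determine by how much: regret $T^{1-\alpha}$ without budgets implies regret $\tilde O(T^{1-2\alpha^2})$ with budgets, and this exponent cannot be improved. Both comparisons assume that the click noise is non-degenerate.
\end{abstract}

\section{Introduction}

In a multi-armed bandit problem (\emph{MAB}), an algorithm learns which actions are good by trying them. A standard application is pay-per-click advertising. Here the actions, or \emph{arms}, are ads, and the unknown quantities are their click probabilities (\emph{CTRs}).

Advertisers have budgets, so an ad that performs well eventually disappears. Slivkins~\cite{S13} showed that this does little harm. With $k$ ads and $T$ rounds, a variant of UCB1~\cite{ACF02} has regret $O(\sqrt{kT\log T})$ against the optimal policy, however small the budgets are, and without being told what they are. Up to the logarithm, this is the optimal regret for MAB with no budgets at all.

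This bound is vacuous when there are many ads with a few clicks each. An algorithm must then generalize across ads, using some known structure: the CTRs may be linear in the ads' features, smooth, monotone in a quality score, and so on. Structured MAB without budgets has a large literature, but budgets interfere with its methods in two ways. Finding one near-optimal arm no longer suffices, since the algorithm has to keep finding new ones. Also, an informative arm may vanish after a single click, so its CTR cannot be measured.

This paper asks whether the phenomenon in~\cite{S13} is a general one. \emph{If a structure can be exploited without budgets, can it be exploited equally well with budgets?}

\subsection{Problem formulation: \problem}

We add a class of CTRs to the model of~\cite{S13}. There are $k$ arms and $T\geq 2$ rounds. Arm $i$ has a CTR $\mu_i$, a payment-per-click $b_i\in(0,1]$ and a budget $B_i\in[0,\infty]$. It is \emph{available} as long as its remaining budget is at least $b_i$. In round $t$ the algorithm plays an available arm $a_t$, if there is one. This arm is clicked with probability $\mu_{a_t}$, independently of the past. The reward $y_t$ is $b_{a_t}$ in case of a click and $0$ otherwise, and it is deducted from the arm's budget.

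The algorithm knows $T$, the payments, and a closed set $\F\subseteq[0,1]^k$ that contains $\mu$. It sees which arms are available, and nothing else about the budgets. The \emph{value} of arm $i$ is $w_i=b_i\mu_i$. We write $\W$ for the set of value vectors that arise from $\F$. If $\F$ is convex, then so is $\W$.

\xhdr{Benchmark.}
The \emph{greedy benchmark} knows $\mu$ and always plays the available arm of highest value. It is optimal among all policies~\cite{S13}. \emph{Regret} is its expected total reward minus that of the algorithm. We compare two quantities.
\begin{itemize}
\item $\Rbud(T)$ is the minimax regret over all $\mu\in\F$ and all budgets.
\item $\Rfree(T)$ is the largest, over non-empty sets $S$ of arms, of the minimax regret over $\mu\in\F$ in the ordinary MAB problem with arm set $S$ and no budgets.
\end{itemize}
Subsets cannot be avoided in this comparison, because budgets in $\{0,\infty\}$ select an arbitrary subset. In particular $\Rfree\leq\Rbud$, and this would hold even if the budgets were revealed.

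We call the problem \emph{regular} if $\F\subseteq[\tfrac14,\tfrac34]^k$ and $b\in[\tfrac13,1]^k$. This ensures that the noise in the rewards has constant magnitude. The notation $\tilde O$ hides factors polylogarithmic in $kT$.

\subsection{Our contributions}

Our bounds are in terms of how well a good arm can be hidden among worse ones. For a distribution $\pi$ over arms, let $\|v\|_\pi^2=\sum_i\pi_iv_i^2$. An \emph{$\eta$-haystack} consists of a distribution $\pi$, a \emph{reference} vector $f\in\W$, and a vector $g^x\in\W$ for each arm $x$ in the support of $\pi$, such that
\[ g^x_x\geq f_i+\eta \quad\text{for all $x,i$ in the support of $\pi$}. \]
Its \emph{size} is $\eta^2/\E_{x\sim\pi}\|g^x-f\|_\pi^2$. For example, if $\pi$ is uniform on $n$ arms, $f$ is constant, and $g^x$ raises arm $x$ alone by $\eta$, then the size is $n$. Let $d(\eta)$ be the supremum of the sizes of $\eta$-haystacks, or $0$ if there are none. Define
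\[ \Psi \triangleq \sqrt{T}+\sup_{\eta>0}\,\min\{\eta T,\; d(\eta)/\eta\}. \]

Our main result is that for convex classes, budgets in $\{0,\infty\}$ are essentially the worst case.

\begin{theorem}\label{thm:main}
Consider \problem with a convex class $\F$.
\begin{itemize}
\item[(a)] Algorithm \alg has regret $O(\log^3T\,\log^2(kT))\cdot\Psi$, for all budgets.
\item[(b)] If the problem is regular, then $\Psi=O(\Rfree(T)+\sqrt T)$. Consequently,
\[ \Rfree(T)\;\leq\;\Rbud(T)\;\leq\;O(\log^3T\,\log^2(kT))\cdot\big(\Rfree(T)+\sqrt T\big). \]
\end{itemize}
All constants are absolute.
\end{theorem}

Without convexity, budgets have a polynomial price, and we find its worst-case exponent. Let $A\geq1$ and $\alpha\in(0,\tfrac12]$. Say that $\F\subseteq[\tfrac14,\tfrac34]^k$ has \emph{rate} $(A,\alpha)$ if $\Rfree(t)\leq A\,t^{1-\alpha}$ for all horizons $t\leq T$ and all payments $b\in[\tfrac13,1]^k$.

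\begin{theorem}\label{thm:general}
Fix $\alpha\in(0,\tfrac12]$. For $A\geq1$, let $R^*=A^{1+2\alpha}\,T^{1-2\alpha^2}$.
\begin{itemize}
\item[(a)] If $\F$ has rate $(A,\alpha)$, then $\Rbud(T)=\tilde O(R^*)$ for all payments $b\in[\tfrac13,1]^k$.
\item[(b)] Whenever $R^*\leq T/8$, there is a class on $4T^2$ arms with rate $(\tilde O(A),\alpha)$ on which every algorithm has worst-case regret at least $R^*/4$. This holds even if all payments and all budgets are known to equal $1$.
\end{itemize}
\end{theorem}

For instance, regret $\sqrt{dT}$ without budgets becomes $\tilde O(\sqrt{dT})$ for convex classes, but can become $d\sqrt T$ in general. Regret $T^{2/3}$ can become $T^{7/9}$. Among the exponents in $[\tfrac12,1)$, only $\tfrac12$ is preserved for every class.

\subsection{Discussion}

Theorem~\ref{thm:main} can be applied in two ways. One is to bound $d(\eta)$. Suppose $\F$ lies in a subspace of dimension $r$. The matrix with entries $\sqrt{\pi_x\pi_i}\,(g^x_i-f_i)$ has rank at most $r$ and trace at least $\eta$, so its squared Frobenius norm is at least $\eta^2/r$. Hence $d(\eta)\leq r$ and the regret is $\tilde O(\sqrt{rT})$. The case $r=k$ is the worst-case bound of~\cite{S13}, up to logarithms.

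The other way is to exhibit any algorithm for the problem without budgets. Suppose the problem is regular and the CTR is an unknown non-decreasing function of a known score. Round the payments to multiples of $T^{-1/3}$, keep the top-scoring arm for each rounded payment, and run UCB1. This algorithm is useless under budgets, yet its existence proves that $\Rbud=\tilde O(T^{2/3})$.

It is tempting to treat budgets as an instance of \emph{sleeping bandits}~\cite{KNS08}, and compete with the best available arm in each round. Worst-case bounds for that problem cannot give Theorem~\ref{thm:main}. To see this, split $[\tfrac14,\tfrac34]$ into $M=T^{1/3}$ equal intervals, and for each interval take two arms with unit payments and arbitrary CTRs in it. This class is convex, and $\Rfree=\tilde O(\sqrt T)$ because only the highest pair present matters. If the pairs are offered one at a time, for $M^2$ rounds each, the two-armed lower bound gives regret $\Omega(M\cdot M)=\Omega(T^{2/3})$.

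In Theorem~\ref{thm:main}, regularity serves only to bound a KL divergence. The bound $\Psi=O(\Rfree+\sqrt T)$ holds for all CTRs and payments, with the same proof, if $\Rfree$ is defined with unit-variance Gaussian noise. Our results are worst-case and statistical. We do not give gap-dependent bounds, and we do not claim that the algorithms are computationally efficient.

\section{Our algorithm: \alg}\label{sec:alg}

Let $\F$ be convex. Let $\eps$ be the power of two in $(200\Psi/T,\,400\Psi/T]$. We assume $\eps<1$, since otherwise Theorem~\ref{thm:main}(a) is trivial. Set
\[ L=1+\log_2(1/\eps)=O(\log T),\qquad \zeta=\frac1{kT^2},\qquad \Lambda=\ln(2/\zeta). \]
Note that $\Psi\eps>200$. If $\eta\geq\eps/200$ then $\eta T>\Psi$, so $d(\eta)\leq\Psi\eta$. In other words,
\begin{align}\label{eq:key}
\E_{x\sim\pi}\|g^x-f\|_\pi^2\;\geq\;\eta/\Psi
\qquad\text{for every $\eta$-haystack with $\eta\geq\eps/200$.}
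\end{align}

\xhdr{Windows.}
A \emph{window} $(\theta,\Delta)$ is a dyadic interval $[\theta,\theta+\Delta]\subseteq[0,1]$ of width $\Delta\geq\eps$. The windows form a binary tree with $L$ levels, whose \emph{leaves} have width $\eps$. The algorithm visits them depth-first: a window, then the subtree of its upper half, then the subtree of its lower half.

A set $P$ of arms is \emph{flat} for $(\theta,\Delta)$ if some $h\in\W$ has $|h_i-\theta|\leq3\Delta$ for all $i\in P$. Each visit outputs a list of disjoint flat sets, called \emph{layers}, and both children receive this list as input. The root receives the set of all arms as its only layer. Thus, for each input layer $P$ of a window $(\theta,\Delta)$,
\begin{align}\label{eq:flat}
\text{some $h\in\W$ has $|h_i-\theta|\leq7\Delta$ for all $i\in P$.}
\end{align}

\xhdr{Forecasts.}
Given a finite set $\cH\subseteq[0,1]^k$, the \emph{forecaster} gives each $h\in\cH$ the weight $\exp(-\frac12\sum_s(h_{a_s}-y_s)^2)$, where $s$ ranges over the rounds it has seen. Its forecast $\hat w$ is the weighted average of $\cH$.

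A \emph{cover} for a window $(\theta,\Delta)$ and a set $C$ of arms is a non-empty finite set $\cH\subseteq\W$ with the following property. For each $f\in\W$ with $f\leq\theta+\Delta$ on $C$, some $h\in\cH$ satisfies
\begin{align}\label{eq:cover}
|h_i-f_i|\leq(\theta+2\Delta-f_i)/99\quad\text{for all } i\in C.
\end{align}

\xhdr{Tests.}
Given a distribution $\pi$, let $\E_f$ denote expectation over an arm $i\sim\pi$ and its reward $y\in\{0,b_i\}$ when the value vector is $f$. The next lemma, proved in Section~\ref{sec:analysis}, gives each arm $x$ a statistic $e_x$ that measures evidence against the hypothesis $w_x\geq\theta$.

\begin{lemma}\label{lm:tests}
Consider a window $(\theta,\Delta)$ and a distribution $\pi$ whose support $G$ lies in a set $P$ satisfying~\eqref{eq:flat}. Let $\sigma\geq\Delta$, and let $\hat w\in[0,1]^k$ satisfy $\hat w\leq\theta-2\sigma$ on $G$. Let $0<\kappa\leq1/(7200\,\Psi\Delta)$. Then there are functions $e_x(i,y)\in[\tfrac34,\tfrac54]$, $x\in G$, such that
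\begin{align}
\E_g[e_x]&\leq1 &&\text{for all $x\in G$ and all $g\in\W$ with $g_x\geq\theta$,}\label{eq:valid}\\
\textstyle\sum_x\pi_x\,\E_f[1/e_x]&\leq1-\kappa\big(\sigma^2-4\|f-\hat w\|_\pi^2\big) &&\text{for all $f\in\W$.}\label{eq:power}
\end{align}
\end{lemma}

\xhdr{Visiting a window.}
Suppose the window $(\theta,\Delta)$ receives $m$ layers, and set
\[ D=28800\,(m+\Lambda)\,L\,\Psi\Delta. \]
The set $C$ of \emph{candidates} initially consists of the available arms in these layers. Each candidate $x$ starts with weight $u_x=1$, and $u(S)$ denotes the total weight of a set $S$. Start a fresh forecaster on a smallest cover for this window and the initial set $C$. Call a candidate $i$ \emph{low} if its current forecast satisfies $\hat w_i\leq\theta-2\Delta$.

While $u(C)\geq\zeta$, perform the first of the following steps that applies.
\begin{enumerate}
\item \emph{Peel.} If the window is not a leaf and some flat set $P\subseteq C$ has $u(P)\geq u(C)/2$, remove $P$ from $C$ and output it as a layer. No round is played.

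\item \emph{Probe.} If the low candidates have total weight less than $u(C)/4$, play a candidate that is not low, chosen with probability proportional to its weight.

\item \emph{Test.} Group the low candidates by their input layer and by the scale $\sigma\in\{\Delta,2\Delta,4\Delta,\ldots\}$ for which $2\sigma\leq\theta-\hat w_i<4\sigma$. Take the heaviest group $G$. Its share $p=u(G)/u(C)$ is at least $1/(4mL)$. Let $\pi$ be proportional to $u$ on $G$, and apply Lemma~\ref{lm:tests} with $\kappa=1/(pD)$. Play $a_t\sim\pi$, and divide $u_x$ by $e_x(a_t,y_t)$ for each $x\in G$.
\end{enumerate}
After each round, update the forecaster and delete unavailable arms from $C$. The algorithm halts after round $T$. If the traversal ends earlier, it plays arbitrary available arms.

\xhdr{Discussion.}
The algorithm lowers a threshold from $1$ to $0$, and moves past a leaf only when all arms above its lower end are exhausted. The forecaster decides where to play, and the tests decide when to move on. Convexity lets the tests tolerate forecast errors comparable to the gap $\sigma$. As a result, the cost of forecasting and the cost of testing are added. In Theorem~\ref{thm:general} they are multiplied.

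The purpose of peeling is as follows. By itself, \eqref{eq:key} would let a search among arms far below the threshold cost about $\Psi$. This is too much to pay in each of the $1/\eps$ leaves. Inside a flat set, we can contract any haystack towards the vector $h$ in~\eqref{eq:flat}, which improves the bound by a factor of order $\sigma/\Delta$. Sets that are not flat are dealt with higher in the tree, where there are fewer windows.

\section{Analysis: proof of Theorem~\ref{thm:main}}\label{sec:analysis}

We first prove part (b). For part (a) we analyze the tests and the forecaster, then a single visit, and then sum over the windows.

\xhdr{Notation.}
We write $\E_t$ for expectation given the history before round $t$. We repeatedly use Ville's inequality: a non-negative supermartingale that starts at $1$ ever exceeds $1/\zeta$ with probability at most $\zeta$.

\subsection{The lower bound}

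The next lemma is a standard change-of-measure argument. It does not use convexity.

\begin{lemma}\label{lm:lower}
Suppose a regular problem has an $\eta$-haystack of size $d_0\geq64$. Then for every horizon $t$,
\[ \Rfree(t)\geq\min\{\eta t/4,\; d_0/(6144\,\eta)\}. \]
This holds even if the reference $f$ is outside $\W$, provided that $f_i/b_i\in[\tfrac14,\tfrac34]$ for all $i$.
\end{lemma}

\begin{proof}
Let $S$ be the set of arms $i$ in the support of $\pi$ with $\E_{x\sim\pi}(g^x_i-f_i)^2\leq2\eta^2/d_0$. By Markov's inequality $\pi(S)\geq\frac12$. Draw $X$ from $\pi$ conditioned on $S$. Then $\E(g^X_i-f_i)^2\leq4\eta^2/d_0$ for each $i\in S$.

Run any algorithm on the arm set $S$ in two worlds. The values are $g^X$ in the real world and $f$ in the reference world. In the reference world $X$ is independent of the algorithm's actions. Therefore, in each round $s$, the event $g^X_{a_s}\geq f_{a_s}+\eta/2$ has probability at most $16/d_0\leq\frac14$ there.

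By regularity, the KL divergence between the rewards of arm $i$ under $f$ and under $g$ is at most $48(f_i-g_i)^2$. By the chain rule, the divergence between the reference law and the real law of $(X,a_s)$ is at most $192(s-1)\eta^2/d_0$. If $s-1\leq d_0/(1536\eta^2)$, Pinsker's inequality bounds their total variation distance by $\frac14$. So in the real world, with probability at least $\frac12$,
\[ g^X_{a_s}<f_{a_s}+\eta/2\leq g^X_X-\eta/2. \]
Each such round contributes at least $\eta/4$ to the regret.
\end{proof}

If $d(\eta)\leq64$ then $\min\{\eta T,d(\eta)/\eta\}\leq8\sqrt T$. Otherwise Lemma~\ref{lm:lower} bounds this minimum by $O(\Rfree(T))$. This proves that $\Psi=O(\Rfree(T)+\sqrt T)$.

\subsection{The tests}

\begin{proof}[Proof of Lemma~\ref{lm:tests}]
The families $e=(e_x)$ with values in $[\frac34,\frac54]$ that satisfy~\eqref{eq:valid} form a compact convex set, which contains $e\equiv1$. Let
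\[ J(e,f)=\textstyle\sum_x\pi_x\,\E_f[1/e_x]+\kappa\big(\sigma^2-4\|f-\hat w\|_\pi^2\big). \]
This function is continuous and convex in $e$. It is concave in $f$, because $\E_f$ is affine in $f$. Since $\W$ is compact and convex, the minimax theorem applies. So it suffices to find, for each fixed $f\in\W$, a family $e$ in this set with $J(e,f)\leq1$. If $4\|f-\hat w\|_\pi^2\geq\sigma^2$, take $e\equiv1$. Assume otherwise. Then the arms with $f_i\leq\theta-\sigma$ have $\pi$-measure at least $\frac34$.

Let $\cN_x=\{g\in\W:g_x\geq\theta\}$. If $\cN_x$ is empty, set $e_x\equiv\frac54$ and $\rho_x=1$. Otherwise let $g^x$ minimize $\|g-f\|_\pi$ over $\cN_x$, let $\rho_x=\|g^x-f\|_\pi^2$, and set
\[ e_x=1+\phi_x,\qquad \phi_x(i,y)=\tfrac14(f_i-g^x_i)(y-g^x_i). \]
For $g\in\cN_x$ we have $\E_g[\phi_x]=\frac14\sum_i\pi_i(f_i-g^x_i)(g_i-g^x_i)\leq0$, because $g^x$ is a projection onto a convex set. This gives~\eqref{eq:valid}. Moreover $|\phi_x|\leq\frac14$, $\E_f[\phi_x]=\rho_x/4$ and $\E_f[\phi_x^2]\leq\rho_x/16$. Since $1/(1+\phi)\leq1-\phi+2\phi^2$ for $|\phi|\leq\frac14$, we get $\E_f[1/e_x]\leq1-\rho_x/8$. The same bound holds when $\cN_x$ is empty. Hence it remains to prove that
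\begin{align}\label{eq:rho}
\textstyle\sum_x\pi_x\rho_x\geq\sigma^2/(900\,\Psi\Delta).
\end{align}

If the arms with empty $\cN_x$ have measure at least $\frac14$, this follows from $\sigma\leq1\leq\Psi\Delta$. Otherwise the set $S$ of arms $x\in G$ with $f_x\leq\theta-\sigma$ and $\cN_x\neq\emptyset$ has measure at least $\frac12$. Let $\pi'$ be $\pi$ conditioned on $S$, and let $V=\E_{x\sim\pi'}\|g^x-f\|_{\pi'}^2$. Then $\sum_x\pi_x\rho_x\geq V/4$. There are two cases.

If $\sigma\leq15\Delta$, we use that $(\pi',f,(g^x))$ is a $\Delta$-haystack. By~\eqref{eq:key}, $V\geq\Delta/\Psi\geq\sigma^2/(225\,\Psi\Delta)$.

If $\sigma>15\Delta$, take $h$ from~\eqref{eq:flat}, let $s=15\Delta/\sigma$, and define
\[ \tilde f=(1-s)h+sf,\qquad \tilde g^x=(1-s)h+sg^x. \]
These vectors lie in $\W$. For $x,i\in S$ we have $\tilde g^x_x\geq\theta-7\Delta$ and $\tilde f_i\leq\theta+7\Delta-s\sigma=\theta-8\Delta$. So they form a $\Delta$-haystack with $\pi'$, and~\eqref{eq:key} gives $s^2V\geq\Delta/\Psi$. Again $V\geq\sigma^2/(225\,\Psi\Delta)$. This proves~\eqref{eq:rho}.
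\end{proof}

\subsection{The forecaster}

We bound the size of the cover by the counting argument of Alon et al.~\cite{ABCH97}, in the following form. Fix a set of $Q$ \emph{labels}, and declare some pairs of distinct labels to be \emph{far}. A family $\cG$ of label vectors with at most $k$ coordinates is \emph{separated} if every two members are far in some coordinate. A \emph{box} of $\cG$ is a set $S$ of coordinates, with a far pair of labels for each, such that each of the $2^{|S|}$ ways of choosing one label from every pair occurs in some member of $\cG$.

\begin{lemma}\label{lm:box}
If $\cG$ is separated and each of its boxes has at most $v$ coordinates, then $\ln|\cG|=O((1+v)\ln^2(2kQ))$.
\end{lemma}

\begin{proof}
Let $M=2kQ^2$. We show by induction that a separated family with at least $M^j$ members has at least $2^j$ boxes. For $j=0$ there is the empty box. For $j\geq1$, form $M^j/2$ disjoint pairs of members. At least $M^{j-1}$ of these pairs are far in the same coordinate $i$, with the same labels $\lambda,\lambda'$. The subfamily with label $\lambda$ at $i$ has at least $2^{j-1}$ boxes, and so does the subfamily with label $\lambda'$. None of these boxes uses $i$, and a box common to both extends by $i$ to a new box. This completes the induction. As $\cG$ has at most $M^v$ boxes, $\lfloor\log_M|\cG|\rfloor\leq v\log_2M$.
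\end{proof}

\begin{lemma}\label{lm:cover}
Every window and set $C$ have a cover with $\ln|\cH|=O(L\Lambda^2\Psi\eps)$.
\end{lemma}

\begin{proof}
Consider the vectors $f\in\W$ with $f\leq\theta+\Delta$ on $C$. (If there are none, any singleton is a cover.) Label coordinate $i\in C$ of $f$ by $\lfloor200\ln\frac{\theta+2\Delta-f_i}{\Delta}\rfloor$. There are $Q=O(L)$ labels, all non-negative. Call two labels far if they differ by at least $2$, and let $\cH$ be a maximal set of such vectors whose label vectors are pairwise far in some coordinate. By maximality, each $f$ has labels within $1$ of those of some $h\in\cH$. This implies~\eqref{eq:cover}, since $e^{1/100}-1\leq1/99$.

Take a box with $v$ coordinates. On a set $S$ of at least $v/Q$ of them, the smaller label is the same. Let $\eta=\eps/200$. Since $\Delta(e^{1/200}-1)\geq\eta$, there is a number $\ell$ such that every pattern of the conditions ``$f_i\leq\ell$'' and ``$f_i\geq\ell+\eta$'', $i\in S$, is realized in $\W$. By convexity, every vector in $\{\ell,\ell+\eta\}^S$ is realized exactly. Indeed, we can make one coordinate at a time exact, by interpolating between two vectors whose patterns differ only in that coordinate.

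The constant vector $\ell$ and the vectors with a single coordinate raised form an $\eta$-haystack of size $|S|$. By~\eqref{eq:key}, $|S|\leq\Psi\eta$. Thus $v=O(L\Psi\eps)$, and Lemma~\ref{lm:box} applies.
\end{proof}

Let $\err_t=\E_t(\hat w_{a_t}-w_{a_t})^2$, where $\hat w$ is the forecast in round $t$. The following bound is standard.

\begin{claim}\label{cl:regression}
Fix $h\in\cH$ and let $\beta_t=\E_t(h_{a_t}-w_{a_t})^2$. With probability at least $1-\zeta$, at all times,
\[ \textstyle\sum_t\err_t\leq4\ln|\cH|+3\sum_t\beta_t+32\Lambda. \]
\end{claim}

\begin{proof}
Let $X_t=(\hat w_{a_t}-y_t)^2-(h_{a_t}-y_t)^2\in[-1,1]$. The square loss on $[0,1]$ is $\frac12$-exp-concave, so $\sum_tX_t\leq2\ln|\cH|$ on every sample path~\cite[Section 3.3]{CL06}. Also $\E_tX_t=\err_t-\beta_t$ and $\E_tX_t^2\leq8(\err_t+\beta_t)$. Since $e^z\leq1+z+z^2$ for $|z|\leq1$, the process $\exp\sum_t(\lambda\E_tX_t-\lambda X_t-\lambda^2\E_tX_t^2)$ with $\lambda=\frac1{16}$ is a supermartingale. By Ville's inequality, $\sum_t(\frac12\err_t-\frac32\beta_t)\leq\sum_tX_t+16\Lambda$.
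\end{proof}

\subsection{One window}

Call a visit to $(\theta,\Delta)$ \emph{proper} if two conditions hold when it starts:
\begin{itemize}
\item[(P1)] every available arm has value at most $\theta+\Delta$;
\item[(P2)] every available arm of value at least $\theta$ lies in an input layer.
\end{itemize}
Let $\gamma_i=\theta+2\Delta-w_i$. In a proper visit, $\gamma_i\in[\Delta,2]$ for all candidates. Let $n$ be the number of rounds in the visit if the window is a leaf, and let $n=0$ otherwise. The visit may be cut short by the time horizon.

\begin{lemma}\label{lm:window}
Condition on any history that leads to a proper visit. With probability at least $1-4/T^2$:
\begin{itemize}
\item[(a)] if the loop terminates, every available arm of value at least $\theta$ lies in an output layer;
\item[(b)] the number of output layers is $O(\Lambda)$;
\item[(c)] $\sum_t\gamma_{a_t}^2=O(D\Lambda+\eps^2n)$, where the sum is over the rounds of the visit.
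\end{itemize}
The constants do not depend on the number of input layers.
\end{lemma}

\begin{proof}
We use $k+3$ events, each of which fails with probability at most $\zeta$.

If $w_x\geq\theta$, then $1/u_x$ is a supermartingale by~\eqref{eq:valid}. So we may assume that every such candidate keeps $u_x\geq\zeta$. When the loop terminates $u(C)<\zeta$, so all these arms have been peeled or exhausted. With (P2) this proves (a).

For the rest, let $m'$ be the number of peels, and let
\[ \textstyle\Gamma=\sum_t\E_t\gamma_{a_t}^2,\qquad \Err=\sum_t\err_t,\qquad \Sigma=\sum_{\text{test rounds }t}\sigma_t^2. \]
We derive three inequalities between these quantities.

\emph{Forecasts.} By (P1), the cover contains a vector $h$ with $|h_i-w_i|\leq\gamma_i/99$ for all candidates. By Lemma~\ref{lm:cover}, $\ln|\cH|=O(D\Lambda)$. Claim~\ref{cl:regression} gives
\begin{align}\label{eq:A}
\Err\leq O(D\Lambda)+\Gamma/3000.
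\end{align}

\emph{Weights.} The update in a test round multiplies $u(C)$ by some factor $Z_t\geq\frac45$. Applying~\eqref{eq:power} with $f=w$ and $p\kappa=1/D$, we get $\E_tZ_t\leq1-(\sigma_t^2-4\,\err_t)/D$. By Ville's inequality for the martingale $\prod_tZ_t/\E_tZ_t$,
\[ \textstyle\sum_t\ln Z_t\leq\ln(1/\zeta)-(\Sigma-4\,\Err)/D. \]
On the other hand, $u(C)$ starts at no more than $k$, is at least halved by each peel, and does not increase on deletions. Just before the last step it is at least $\zeta$. Hence $\zeta\leq2k\cdot2^{-m'}\prod_tZ_t$, where the factor $2$ accounts for the last step. Combining the two bounds,
\begin{align}\label{eq:B}
m'\ln2+(\Sigma-4\,\Err)/D\leq\ln(2k/\zeta^2)\leq3\Lambda.
\end{align}

\emph{Gaps.} In a test round, $\gamma_{a_t}\leq6\sigma_t+|\hat w_{a_t}-w_{a_t}|$, so $\E_t\gamma_{a_t}^2\leq72\sigma_t^2+2\,\err_t$. In a probe round, $\gamma_{a_t}\leq4\Delta+|\hat w_{a_t}-w_{a_t}|$, so $\E_t\gamma_{a_t}^2\leq32\Delta^2+2\,\err_t$.

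Now consider a probe round in a window that is not a leaf. The candidates with $w_i\geq\theta-3\Delta$ form a flat set, as witnessed by $w$ itself. Since no peel was possible, they hold less than half of the weight. The low candidates hold less than a quarter. So with probability at least $\frac14$ the played arm has both $w_i<\theta-3\Delta$ and $\hat w_i>\theta-2\Delta$. It follows that $\Delta^2\leq4\,\err_t$. Summing over the rounds, for either kind of window,
\begin{align}\label{eq:C}
\Gamma\leq72\,\Sigma+130\,\Err+32\,\eps^2n.
\end{align}

By~\eqref{eq:B} and~\eqref{eq:C}, $\Gamma\leq216D\Lambda+418\,\Err+32\eps^2n$. Substituting~\eqref{eq:A} and solving for $\Gamma$ gives $\Gamma=O(D\Lambda+\eps^2n)$. Since $e^z\leq1+2z$ on $[0,1]$, the process $\exp\sum_t(\frac14\gamma_{a_t}^2-\frac12\E_t\gamma_{a_t}^2)$ is a supermartingale. So we may assume $\sum_t\gamma_{a_t}^2\leq2\Gamma+4\Lambda$, which proves (c).

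A leaf outputs no layers. For any other window $n=0$, so $\Err=O(D\Lambda)$ by~\eqref{eq:A}, and then $m'=O(\Lambda)$ by~\eqref{eq:B}. This proves (b).
\end{proof}

\subsection{Putting it together}

Let $w^*$ be the highest value of an arm that is still available at the end, or $0$ if there is none. The next claim is a form of the coupling argument in~\cite{S13}.

\begin{claim}\label{cl:coupling}
Every algorithm has regret at most $\E\sum_t(w^*-w_{a_t})^+$.
\end{claim}

\begin{proof}
Draw in advance the outcome of the $j$-th play of each arm, for all $j$, and use the same outcomes for the algorithm and the benchmark. Then arm $i$ is exhausted after the same number of plays in both runs. Let $n_i$ and $n_i^*$ be the numbers of plays by the algorithm and the benchmark. Each click is independent of the decision to play, so the regret equals $\E\sum_i(n_i^*-n_i)w_i$.

If the algorithm exhausts arm $i$, then $n_i\geq n_i^*$. So if it exhausts all arms, the sum is non-positive. Otherwise $\sum_in_i=T\geq\sum_in_i^*$, and all arms with $w_i>w^*$ are exhausted. Therefore
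\[ \textstyle\sum_i(n_i^*-n_i)w_i\leq\sum_i(n_i^*-n_i)(w_i-w^*)\leq\sum_in_i(w^*-w_i)^+.\qedhere \]
\end{proof}

There are fewer than $2/\eps\leq\sqrt T/100$ windows. So with probability at least $1-1/T$, the conclusions of Lemma~\ref{lm:window} hold for every proper visit. The complementary event adds at most $1$ to the regret, and we disregard it.

All visits are then proper, by induction. The visit to the root is proper. Condition (P2) passes from a window to its children by Lemma~\ref{lm:window}(a). An upper child inherits (P1) from its parent. For a lower child, the upper endpoint is the lower endpoint of the leaf that has just finished. That leaf output no layers, so (P1) follows from Lemma~\ref{lm:window}(a). For the same reason, no arm is available if the whole traversal ends.

By Lemma~\ref{lm:window}(b), every window has $m=O(\Lambda)$, and hence $D\Lambda=O(L\Lambda^2\Psi\Delta)$. For a visited window $I=(\theta,\Delta)$, let $s_I=\theta+2\Delta-w^*$. By (P1), $s_I\geq\Delta$. In each round of this visit,
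\[ (w^*-w_{a_t})^+=(\gamma_{a_t}-s_I)^+\leq\gamma_{a_t}^2/s_I. \]
For a fixed width $\Delta$, the numbers $s_I$ are at least $\Delta$ apart, and there are at most $1/\Delta$ of them. Thus $\sum_I1/s_I=O(L/\Delta)$. The leaves take at most $T$ rounds in total. Summing Lemma~\ref{lm:window}(c) over all windows,
\[ \sum_t(w^*-w_{a_t})^+\;\leq\;\sum_\Delta O(L\Lambda^2\Psi\Delta)\cdot O(L/\Delta)+O(\eps T)\;=\;O(L^3\Lambda^2\Psi). \]
With Claim~\ref{cl:coupling}, this proves Theorem~\ref{thm:main}(a).

\section{General classes: proof of Theorem~\ref{thm:general}}

In this section constants may depend on $\alpha$. We redefine $\eps$, setting
\[ \delta=AT^{-\alpha},\qquad \eps=A\,\delta^{2\alpha}=R^*/T. \]
If $\eps\leq1$, then $T^{-1/2}\leq\delta\leq\eps$.

\subsection{The upper bound}

We follow the estimation-to-decisions approach~\cite{FR20,FKQR21}, and derive both of its ingredients from the assumed rate. Let $d^*(\eta)=c_\alpha\,\eta^2(A/\eta)^{1/\alpha}$, for a large enough constant $c_\alpha$. On $(0,1]$ this function is non-increasing and at least $c_\alpha$. It satisfies
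\[ d^*(\delta)=c_\alpha\,\delta^2T\qquad\text{and}\qquad d^*(\eps)=c_\alpha\,\eps^2/\delta^2. \]
We assume $\eps<\frac1{24}$ and $T\geq c_\alpha$, since otherwise the bound is trivial.

\begin{claim}\label{cl:flatten}
Let $\eta\in[24\delta,1]$ and $f\in[\frac14,\frac34]^k$. Suppose that for each $x$ in the support of $\pi$, the vector $g^x\in\F$ satisfies $g^x_x\geq f_x+\eta$. Then $V\triangleq\E_{x\sim\pi}\|g^x-f\|_\pi^2\geq\eta^2/d^*(\eta)$.
\end{claim}

\begin{proof}
Choose the payments $b_i=1/(4f_i)\in[\frac13,1]$, so that all arms have the same value under the CTRs $f$. The corresponding value vectors form an $\frac\eta3$-haystack of size $d_0\geq\eta^2/(9V)$, with a reference as allowed in Lemma~\ref{lm:lower}. Let $t=\lceil(24A/\eta)^{1/\alpha}\rceil\leq T$. By assumption, $\Rfree(t)\leq\eta t/24$. So Lemma~\ref{lm:lower} implies that $d_0<64$ or $d_0=O(\eta^2t)$. In either case $9d_0\leq d^*(\eta)$.
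\end{proof}

\xhdr{Forecasts.}
Label each CTR by rounding it down to a multiple of $1/(4T)$. Call two labels far if they differ by at least $24\delta$. Let $\cH\subseteq\F$ be a maximal set whose label vectors are pairwise far in some coordinate. Every member of $\F$ is within $25\delta$ of some member of $\cH$ in all coordinates.

Take a box with $v$ coordinates. For some $\eta\geq24\delta$, a set $S$ of $\Omega(v/\log T)$ of them have label differences in $[\eta,2\eta)$. Let $\pi$ be uniform on $S$, and let $f$ equal the lower labels on $S$. Let $g^x$ have the upper label at $x$ and the lower labels on the rest of $S$. By Claim~\ref{cl:flatten},
\[ \frac{\eta^2}{d^*(\delta)}\leq\frac{9\eta^2}{|S|}+\frac1{16T^2}. \]
The left side is at least $1/T^2$, so $|S|\leq10\,d^*(\delta)$. By Lemma~\ref{lm:box}, $\ln|\cH|=\tilde O(\delta^2T)$.

Run a single forecaster on $\cH$, feeding it clicks in place of rewards. Denote its forecast by $\hat\mu$, and let $\err_t=\E_t(\hat\mu_{a_t}-\mu_{a_t})^2$. By Claim~\ref{cl:regression}, $\E\sum_t\err_t=\tilde O(\delta^2T)$.

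\xhdr{Exploration.}
For each $\eta\in[24\delta,1]$ and each non-empty set $S$, there is a distribution $\nu$ on $S$ such that
\begin{align}\label{eq:design}
\|g-\hat\mu\|_\nu^2\geq\eta^2/d^*(\eta)\quad\text{whenever $g\in\F$ and $g_x\geq\hat\mu_x+\eta$ for some $x\in S$.}
\end{align}
Indeed, by the minimax theorem it suffices to achieve this on average against any finite mixture of such pairs $(x,g)$. Let $\nu$ be the marginal distribution of $x$. For each $x$, keep only the vector $g$ that is closest to $\hat\mu$ in $\|\cdot\|_\nu$. This can only lower the average, and Claim~\ref{cl:flatten} applies.

Let $\eps'=24\eps$. In each round, let $\hat\theta$ be the maximum of $b_i\hat\mu_i$ over the available arms. For each $\eta\in\{\eps',2\eps',4\eps',\ldots\}$ with $\eta\leq1$, let $S_\eta$ be the set of available arms with $b_i\hat\mu_i\geq\hat\theta-2\eta$. With probability $\eps'/(2\eta)$, sample an arm from the distribution~\eqref{eq:design} for $\eta$ and $S_\eta$. With the remaining probability, play an arm that attains $\hat\theta$. Then
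\[ \hat\theta-\E_t\,w_{a_t}\leq O(\eps'\log T)+\err_t/\eps'. \]

Let $x$ be the best available arm, and suppose $w_x\geq\hat\theta+\eps'$. Choose the scale $\eta$ with $\eta\leq w_x-b_x\hat\mu_x<2\eta$. Then $x\in S_\eta$, $\mu_x\geq\hat\mu_x+\eta$ and $w_x-\hat\theta<2\eta$. By~\eqref{eq:design}, $\err_t\geq\eps'\eta/(2d^*(\eps))$. So in all cases
\[ w_x-\hat\theta\leq\eps'+4\,d^*(\eps)\,\err_t/\eps'. \]
Since $w^*\leq w_x$, we have $(w^*-w_{a_t})^+\leq w_x-w_{a_t}$. By Claim~\ref{cl:coupling} and the last two displays, the regret is $\tilde O(\eps T+d^*(\eps)\,\delta^2T/\eps)=\tilde O(\eps T)$. This proves part (a).

\subsection{The lower bound}

We hide the location of the good arms in the low-order digits of the other arms' CTRs. These digits can be read by playing an arm many times. By moment matching, they are invisible if each arm disappears after its first click.

\xhdr{The class.}
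There are $K=4T$ groups of $T$ arms each. Let $q=\lceil2\log_2K\rceil+2$. Fix a $K\times K$ binary matrix $c$ in which no $q$ rows all agree on $q$ columns. Such a matrix exists, since a random one fails with probability at most $K^{2q}\,2^{-q(q-1)}<1$.

A member of $\F$ is specified by a \emph{good} group $j^*$ and a number $z_i\in\{0,\ldots,2q-1\}$ for each arm. For arm $i$ in group $j$ we require $z_i\equiv c(j^*,j)\pmod 2$, and set
\[ \mu_i=\tfrac12+\eps\cdot\mathbf 1\{j=j^*\}+\tfrac\delta8\cos(\pi z_i/q). \]
Since $\delta\leq\eps\leq\frac18$, all CTRs lie in $[\frac38,\frac34]$.

\xhdr{Without budgets.}
Fix an arm set $S$, payments $b$ and a horizon $t\leq T$. Discard the arms whose payment is more than $4\eps$ below the highest one in $S$. They are never optimal, and each remaining arm has regret $O(\eps)$ per play. From each group keep only the highest-paying remaining arm, its \emph{representative}. This loses $O(\delta)$ per round. If there are fewer than $q$ representatives, run UCB1 on them.

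Otherwise pick $q$ representatives and play each $O(q^4\delta^{-2}\log T)$ times, or until time runs out. The distinct values of $\cos(\pi z/q)$ are $\Omega(q^{-2})$ apart, and each determines the parity of $z$. So if $j^*$ is not one of these $q$ groups, then with probability at least $1-1/T$ we decode $q$ entries of row $j^*$ correctly. Fewer than $q$ rows match the decoded entries. Run UCB1 on the $q$ chosen representatives, the representatives of the matching rows, and the highest-paying arm. With probability at least $1-1/T$, one of these at most $2q$ arms is within $O(\delta)$ of optimal.

UCB1 on $2q$ arms has regret $\tilde O(\sqrt t)$. The total regret is therefore
\[ \tilde O\big(\eps\min\{t,\delta^{-2}\}+\delta t+\sqrt t\big). \]
Each of the three terms is at most $At^{1-\alpha}$. For the first, use $\min\{t,\delta^{-2}\}\leq t^{1-\alpha}\delta^{-2\alpha}$, and for the second, use $t\leq T$. So $\F$ has rate $(\tilde O(A),\alpha)$.

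\xhdr{With budgets.}
Let all payments and budgets be $1$. Draw $j^*$ uniformly at random, and then draw each $z_i$ independently and uniformly subject to its parity. Let $N_i$ be the number of plays of arm $i$ up to and including its first click. These numbers determine everything the algorithm observes. Given $j^*$ they are independent, with $\Pr[N_i>n]=\E(1-\mu_i)^n$.

For either parity, the angle $\pi z_i/q$ is uniform on $q$ equally spaced points of the circle. The average of a trigonometric polynomial of degree less than $q$ over such points equals its average over the circle. Hence the law of $\min\{N_i,q\}$ is the same as if the angle were uniform on the circle.

Consider a reference world with independent uniform angles and no good group, independent of $j^*$. Couple it to the real world so that $\min\{N_i,q\}$ agrees for all arms outside group $j^*$. The two runs of the algorithm coincide until it plays an arm in group $j^*$ or an arm with $N_i\geq q$. The reference run touches at most $T$ arms. So the first event has probability at most $T/K=\frac14$, and the second at most $T(\frac58)^{q-1}\leq\frac14$.

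Thus with probability at least $\frac12$ the algorithm never plays in the good group, and its expected reward is at most $T(\frac12+\frac\eps2+\frac\delta8)$. The good group has $T$ arms, so the benchmark collects at least $T(\frac12+\eps-\frac\delta8)$. The regret is at least $\eps T/4$. This proves part (b).

\section{Related work}

The literature on MAB is too large to survey here, so we discuss only the work closest to ours.

The model, the greedy benchmark, the coupling argument, and the observation that budgets can be hidden are from Slivkins~\cite{S13}. Combes et al.~\cite{CJS15} give instance-dependent lower bounds and algorithms for unstructured bandits with budgets. Seznec et al.~\cite{SLCLV19} show that unstructured ``rotting'' bandits, whose means decrease with use, are no harder than stochastic ones. Gaucher~\cite{G20} finds the optimal rates for one nonparametric class, defined by Lipschitz and margin conditions, when each arm can be played once. We are not aware of earlier results that compare regret with and without budgets for arbitrary classes.

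Bandits with knapsacks~\cite{BKS18} allow much more general constraints, and have been extended to linear models~\cite{AD16} and to general regression classes~\cite{SSF23}. These algorithms are given the budgets, and their guarantees deteriorate when the smallest budget is small. Sleeping bandits~\cite{KNS08} allow arms to come and go arbitrarily. As noted in the introduction, their regret can be polynomially larger than ours on the same class.

\xhdr{General classes without budgets.}
The decision-estimation coefficient~\cite{FKQR21} determines the minimax regret up to a factor that measures the complexity of estimation. For convex classes this factor can be replaced by the logarithm of the number of decisions, or of a fractional covering number~\cite{FKQR21,FRSS22,CFHQRX24}. So for a fixed arm set, a characterization up to logarithms is not new. These results do not give Theorem~\ref{thm:main}, because our benchmark may use up to $T$ different arms, and the number of such benchmarks is exponential. The haystack size is a one-sided relative of the information ratio~\cite{RV16}, the star number~\cite{HY15} and the disagreement coefficient~\cite{FRSX21}.

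\xhdr{Techniques.}
Testing a convex hypothesis by projection is classical; see~\cite{GJN15}. Choosing the statistics by a minimax problem in each round follows exploration by optimization~\cite{LS20}. The algorithm for Theorem~\ref{thm:general}(a) uses inverse gap weighting~\cite{AL99,FR20}. Moment matching is a standard tool for statistical lower bounds, e.g.~\cite{LNS99}. To our knowledge, the new ingredients are the peeling into flat layers, its combination with a coarse forecaster, and the construction in Theorem~\ref{thm:general}(b).

\xhdr{Ad allocation.}
Hidden budgets have also been studied in the AdWords problem, where the bids are observed and change adversarially from one user to the next. There the goal is a constant competitive ratio; see Udwani~\cite{U21}.

\end{document}
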